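\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\EH}{\widehat{\mathbb{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{defin}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rems}[theor]{Remarks}

\title{Inverting Random Max Filters over Arbitrary Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every finite group $G\le O(d)$, a max filter with enough Gaussian templates determines the orbit of its input. Finding that orbit is a linear problem for reflection groups, and it is phase retrieval for $G=\{\pm I\}$. For a general group, the available methods take time exponential in $d$ or in $|G|$. We give an algorithm for every finite group that uses $Qd$ templates and time polynomial in $Qd$, where $Q=|G|^{O(\log^2|G|)}$. One draw of templates serves all inputs, the convergence is linear, and arbitrary measurement errors are amplified by a factor polynomial in $|G|$. The proof rests on the covariance of a Gaussian vector conditioned on a Voronoi cone. Only $O(\log|G|)$ of its eigenvalues are small, and convexity allows us to locate the directions in which the cone is narrow. The same argument learns a maximum of $k$ linear functions from Gaussian samples in quasi-polynomial time.
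\end{abstract}

\section{Introduction}

Max filters~\cite{cimp} turn data that is defined only up to a symmetry into ordinary vectors. For a finite group, nothing is lost in this step. Generic templates separate orbits~\cite[Cor.~13]{cimp}, an injective max filter is bi-Lipschitz~\cite{bt}, and Gaussian templates give distortion polynomial in the order of the group~\cite[Thm.~32]{mq}. Thus a stable inverse exists. These results do not say how to compute it.

For reflection groups the answer is simple. The max filter is linear on a fundamental chamber~\cite{mp}, so it is inverted by least squares. Tsoukanis~\cite{ts} determined the conditioning of this problem from the moments of a Gaussian vector moved into the chamber. For other groups the chamber is replaced by the Voronoi cone of the input, which is as unknown as the input itself. Already the group $\{\pm I\}$ gives the phase retrieval problem~\cite[Ex.~7]{cimp}. We show that the moments studied in~\cite{ts}, taken in the unknown cone, lead to an inversion algorithm for every finite group.

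\subsection*{Notation}

Let $G\le O(d)$ be finite. We write $[x]$ for the orbit of $x$, and $d_G(x,z):=\min_{g\in G}\|x-gz\|$. For templates $A=(a_1,\dots,a_D)$, the max filter $f_A\colon\R^d\to\R^D$ is given by
\[
f_A(x)_j:=h_x(a_j),\qquad h_x(a):=\max_{g\in G}\inner{a}{gx}.
\]
The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. For $y\in\R^D$ we put $\|y\|_D:=\|y\|/\sqrt D$. The orthogonal projection onto a subspace $F$ is $P_F$. We write $\xi$ for a standard Gaussian vector, $\gamma$ for its law, and $L^2$ for $L^2(\gamma)$. The letter $C$ denotes absolute constants. Running times count operations on real numbers. A Gaussian sample counts as one operation, and the diagonalization of a symmetric $n\times n$ matrix as $O(n^3)$.

\subsection*{Main Results}

\noindent\textbf{1. Stable inversion for every finite group.}

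\begin{theor}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $G\le O(d)$ be finite with $|G|\ge2$, let
\[
Q:=\exp(C\log^3|G|),\qquad D\ge Qd,
\]
and let $a_1,\dots,a_D$ be i.i.d.\ $N(0,I_d)$. With probability at least $1-e^{-D/Q}$ over the templates, the following holds for all $x\in\R^d$, $y\in\R^D$ and $\varepsilon,\delta\in(0,\frac12)$. Given the elements of $G$, the templates, $y$, $\varepsilon$ and $\delta$, the algorithm performs at most $QDd^2\log^2\frac1{\varepsilon\delta}$ operations. With probability at least $1-\delta$ over its own randomness, it returns $\hat x$ with
\begin{equation}\label{eq:main}
d_G(\hat x,x)\ \le\ |G|^C\,\|y-f_A(x)\|_D+\varepsilon\|x\|.
\end{equation}
\end{theor}

The theorem assumes nothing about $x$. In particular, points of its orbit may be arbitrarily close to each other. The error $y-f_A(x)$ is arbitrary, and its size is not given to the algorithm. The table shows the running times, without their dependence on the accuracy.
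\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Group & Method & Time\\
\hline
reflection groups & least squares, by~\cite{mp,ts} & $\operatorname{poly}(d)$\\
$\{\pm I\}$ & semidefinite programming~\cite{csv,cl} & $\operatorname{poly}(d)$\\
any finite group & exhaustive search & exponential in $d$\\
any finite group & regression with $|G|$ pieces~\cite{gpgr,ckm} & exponential in $|G|$\\
any finite group & Theorem~\ref{thm:main} & $|G|^{O(\log^2|G|)}\,d^3$\\
\hline
\end{tabular}
\end{center}
For cyclic shifts of a signal, periodic translations of an image, and all other groups of order $d^{O(1)}$, the time drops from exponential to $d^{O(\log^2d)}$.

\medskip
\noindent\textbf{2. Maxima of linear functions.}
The central step of the proof does not use the group, and it also gives the following result.

\begin{theor}\label{thm:reg}
Let $h(a)=\max_{i\le k}\inner{a}{w_i}$, where the $w_i\in\R^d$ are unknown and $\|w_i\|\le1$, and let $\varepsilon\in(0,\frac12)$. There is an algorithm that uses $\exp(C\log^3(kd/\varepsilon))$ operations and independent samples $(\xi,h(\xi))$, and with probability at least $0.9$ returns a maximum of linear functions $\hat h$ such that $\gamma\{|\hat h-h|>\varepsilon\}\le\varepsilon$.
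\end{theor}

\noindent\textbf{3. The method.}
At almost every point, the gradient of $h_x$ belongs to $[x]$. The templates are too far apart for finite differences, but they determine the Hermite coefficients of low degree, and hence a smoothed gradient. Quasi-polynomial time allows smoothing at scale $(\log|G|)^{-1/2}$. This is too coarse, since a cone on which $h_x$ is linear can have width of order $1/|G|$, as it does for dihedral groups. However, such a cone is narrow in only $O(\log|G|)$ directions (Lemma~\ref{lem:cone}), and in a few directions we can afford a much finer scale. The main point is a dichotomy (Lemma~\ref{lem:dich}). Either the smoothed gradient is already accurate, or the top eigenspace of the smoothed Hessian reveals a new narrow direction. A volume argument shows that the second case occurs only $O(\log|G|)$ times. Finally, one point of the orbit determines all of $h_x$, so we can subtract the current estimate and repeat at a smaller scale.

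\subsection*{Relation to Prior Work}

For real phase retrieval, Cand\`es and Li~\cite{cl} proved stable recovery of all inputs from $O(d)$ Gaussian measurements in polynomial time, improving on~\cite{csv}. Theorem~\ref{thm:main} gives a guarantee of this kind for every representation of a fixed finite group.

Inverting $f_A$ is a case of max-affine regression with $k=|G|$ pieces. Ghosh, Pananjady, Guntuboyina and Ramchandran~\cite{gpgr} proved local linear convergence of alternating minimization, with constants that depend on the separation of the pieces. Their starting point comes from a search that is exponential in $k$. The algorithm of Chen, Klivans and Meka~\cite{ckm} treats more general piecewise-linear functions, and it is exponential in the dimension spanned by the pieces. Diakonikolas and Kane~\cite{dk} obtained quasi-polynomial time for mixtures of linear regressions. There the active piece is independent of the sample point, while here it is a function of that point. We know of no earlier algorithm for either of our problems that is subexponential in all parameters.

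Several of our tools are borrowed. The mean and covariance of the Gaussian vector in a chamber, and the use of its log-concavity, come from~\cite[Def.~2.3, Prop.~4.2]{ts}. Learning through Hermite expansions is developed in~\cite{kos}. Rescaling a cone in its narrow directions, with volume as the measure of progress, is the idea of the rescaled perceptron of Dunagan and Vempala~\cite{dv}, where the constraints are known. Our dimension reduction, Proposition~\ref{prop:data}(b), is a variant of the spectral steps in~\cite{gpgr,ckm}.

\subsection*{Organization}

\begin{itemize}
\item Section~\ref{sec:cone} describes the shape of a cone of large Gaussian measure.
\item Section~\ref{sec:piece} shows how to find one linear piece from Hermite coefficients, and proves Theorem~\ref{thm:reg}.
\item Section~\ref{sec:data} obtains the required estimates from the templates, uniformly in the input.
\item Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}, followed by remarks on its limits.
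\end{itemize}

\section{Gaussian Vectors in a Cone}\label{sec:cone}

From now on $N$ is an integer that is at least a large absolute constant $N_0$, and
\[
\ell:=\log N,\qquad m:=\lceil4\ell\rceil .
\]
We freely absorb constants and powers of $\ell$ into powers of $N$. Whenever a group is present, $N:=\max\{|G|,N_0\}$. We have not tried to optimize the exponents.

\subsection{Thin Directions}

\begin{defin}\label{def:thin}
Let $V\subseteq\R^n$ be a closed convex cone with $\gamma(V)>0$, and let
$V^*:=\{v:\inner av\ge0\text{ for all }a\in V\}$. Let $Z$ have the law of $\xi$ conditioned on $V$, and set
\[
\mu:=\EX Z,\qquad S:=\operatorname{Cov}(Z)^{1/2}.
\]
A vector $v\ne0$ is \emph{thin over} a subspace $F$ if $\|Sv\|\le\frac13\dist(v,F)$.
\end{defin}

If $V$ is a chamber of a reflection group, then $\mu$ and $S^2$ are the quantities $\mu_G$ and $\Sigma_G$ of~\cite{ts}.

\begin{lem}\label{lem:cone}
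Suppose that $\gamma(V)\ge N^{-2}$. Then:
\begin{enumerate}[(a)]
\item $\|Sv\|\le\inner bv$ for all $b\in\mu+V$ and $v\in V^*$;
\item $\gamma(2\mu+V)\ge N^{-18}$;
\item $N^{-3}I\preceq S\preceq I$, and fewer than $m$ eigenvalues of $S$ are at most $\frac13$;
\item if $F_0\subseteq\dots\subseteq F_k$ are subspaces, and each $F_i$ with $i\ge1$ contains a vector that is thin over $F_{i-1}$, then $k<m$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The vector $Z$ is log-concave, so $X:=\inner Zv$ is a nonnegative log-concave variable. Such a variable satisfies $\EX X^2\le2(\EX X)^2$~\cite{bp}. Hence
$\|Sv\|=\operatorname{Var}(X)^{1/2}\le\inner\mu v\le\inner bv$.

For the other parts, let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $S$. The relative entropy of $Z$ with respect to $\gamma$ is $\log(1/\gamma(V))\le2\ell$. Among laws with given mean and covariance, the Gaussian one has the smallest relative entropy. Therefore
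\[
\|\mu\|^2+\sum_{i=1}^n(\sigma_i^2-1-2\log\sigma_i)\le4\ell .
\]
All terms are nonnegative. Thus $\|\mu\|^2\le4\ell$, and $\sigma_1\cdots\sigma_k\ge N^{-2}e^{-k/2}$ for every $k\le n$. Since $\log3>1$, it follows that
\begin{equation}\label{eq:vol}
\sigma_1\cdots\sigma_k\le3^{-k}\quad\Longrightarrow\quad k<m .
\end{equation}

(b) By a change of variables and Jensen's inequality,
\[
\gamma(2\mu+V)=\gamma(V)\,\EX e^{-2\inner\mu Z-2\|\mu\|^2}\ge N^{-2}e^{-4\|\mu\|^2}\ge N^{-18}.
\]

(c) We have $\sigma_1\ge N^{-2}e^{-1/2}\ge N^{-3}$. Conditioning a standard Gaussian vector on a convex set does not increase its covariance~\cite{bl}, so $S\preceq I$. The last claim follows from~\eqref{eq:vol}.

(d) Let $v_i\in F_i$ be thin over $F_{i-1}$. These vectors are linearly independent, and $F_{i-1}$ contains $v_1,\dots,v_{i-1}$. Writing $\vol$ for the $k$-dimensional volume of a parallelepiped, we get
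\[
\sigma_1\cdots\sigma_k\vol(v_1,\dots,v_k)\le\vol(Sv_1,\dots,Sv_k)
\le3^{-k}\prod_i\dist(v_i,F_{i-1})\le3^{-k}\vol(v_1,\dots,v_k).
\]
Now apply~\eqref{eq:vol}.
\end{proof}

\subsection{A Common Cone for Two Orbits}

For all $x,z,a$ we have
\begin{equation}\label{eq:upper}
|h_x(a)-h_z(a)|\le\max_{g\in G}|\inner a{g(x-z)}|,
\qquad\text{and hence}\qquad
\|h_x-h_z\|_{L^2}\le\sqrt N\,d_G(x,z).
\end{equation}
The next lemma holds, with the same proof, in any $G$-invariant subspace.

\begin{lem}\label{lem:two}
For all $x,z$ there is $x'\in[x]$ such that the cone
\[
V:=\{a:\ h_x(a)=\inner a{x'},\ h_z(a)=\inner az\}
\]
has measure at least $N^{-2}$, and
\[
d_G(x,z)\le\|x'-z\|\le N^4\|h_x-h_z\|_{L^2}\le N^5d_G(x,z).
\]
\end{lem}

\begin{proof}
The images under $G$ of the cone $\{h_z=\inner\cdot z\}$ cover the space, so this cone has measure at least $1/N$. It is the union of at most $N$ closed convex cones $V$, one for each $x'\in[x]$. We take the largest. By Lemma~\ref{lem:cone}(c),
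\[
\|h_x-h_z\|_{L^2}^2\ge\gamma(V)\,\EX\inner Z{x'-z}^2\ge N^{-8}\|x'-z\|^2 .
\]
The last inequality of the lemma follows from~\eqref{eq:upper}.
\end{proof}

\section{Finding One Linear Piece}\label{sec:piece}

There is no group in this section. Let $n\le N^3$ and $k\le N$. Let $x_i,z_i\in\R^n$ satisfy $\|x_i-z_i\|\le1$ for $1\le i\le k$, and put
\[
u(a):=\max_i\inner a{x_i}-\max_i\inner a{z_i},\qquad w:=x_1-z_1 .
\]
Then $|u(a)|\le\|a\|$ and $\|u\|_{L^2}^2\le N$. Let $V$ be the cone on which the index $1$ attains both maxima, and assume that $\gamma(V)\ge N^{-2}$. The notions of Definition~\ref{def:thin} refer to this cone. The $z_i$ are known, the $x_i$ and $V$ are not, and our goal is to estimate $w$.

\subsection{Local Moments}

For a subspace $F\subseteq\R^n$ with $\dim F\le2m^2$, we set
\[
B=B_F:=\eta\,(P_{F^\perp}+N^{-3}P_F),\qquad\eta:=(10^5\ell)^{-1/2}.
\]
Thus $\|B\|\le\eta$ and $\|B^{-1}\|\le N^4$. By Lemma~\ref{lem:cone}(c) we have $\|Bv\|\le\eta(\dist(v,F)+\|Sv\|)$. Consequently, for $v\neq0$,
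\begin{equation}\label{eq:thin}
\|Bv\|\ge4\eta\|Sv\|\quad\Longrightarrow\quad v\text{ is thin over }F.
\end{equation}
For a function $\varphi$ of polynomial growth and $b\in\R^n$, we define
\[
L_b(\varphi):=\EX[\varphi(b+B\xi)\,\xi],\qquad
H_b(\varphi):=\EX[\varphi(b+B\xi)(\xi\xi^\top-I)],
\]
and the seminorm $|\varphi|_b$ by $|\varphi|_b^2:=\|L_b(\varphi)\|^2+\frac12\|H_b(\varphi)\|_F^2$. This is the sum of the squared Hermite coefficients of degrees $1$ and $2$ of the function $\varphi(b+B\,\cdot)$. In particular, $|\varphi|_b^2\le\EX\varphi(b+B\xi)^2$.

Choose orthonormal coordinates, the first $\dim F$ of which span $F$. Then $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$. Let $\He_\alpha$ be the orthonormal Hermite polynomials in these coordinates. Let
\[
\mathcal P_F:=\operatorname{span}\Bigl\{\He_\alpha:\ \sum_i\alpha_i\beta_i^2\le150\,\ell\Bigr\},
\]
and let $\Pi_F$ be the orthogonal projection of $L^2$ onto $\mathcal P_F$. These polynomials have total degree at most $N^7$, and degree $O(\ell^2)$ in the coordinates of $F^\perp$. Hence, for an absolute constant $C_0\ge100$,
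\begin{equation}\label{eq:M}
\dim\mathcal P_F\le(n+1)^{O(\ell^2)}(N^7+1)^{2m^2}\le M:=\exp(C_0\ell^3).
\end{equation}

\begin{lem}\label{lem:local}
Let $p\in\mathcal P_F$ satisfy $\|p-\Pi_Fu\|_{L^2}\le N^{-35}$, and let $b\sim N(0,I-B^2)$. Then, with probability at least $N^{-20}$,
\begin{equation}\label{eq:good}
b\in\mu+V,\qquad\|b\|\le N^2,\qquad|u-p|_b\le N^{-24}.
\end{equation}
\end{lem}

\begin{proof}
The density of $b$ is at least $(1-\eta^2)^{\dim F/2}\ge N^{-1}$ times the density of $\sqrt{1-\eta^2}\,\xi$. Since $\mu\in V$, we have $\sqrt{1-\eta^2}\,(2\mu+V)\subseteq\mu+V$. Thus $\PP(b\in\mu+V)\ge N^{-19}$ by Lemma~\ref{lem:cone}(b). Since $n\le N^3$, Gaussian concentration gives $\PP(\|b\|>N^2)\le e^{-N}$.

For the third condition we use the addition formula in one variable,
\begin{equation}\label{eq:add}
\He_q(rs+\beta t)=\sum_{j=0}^q\binom qj^{1/2}r^{q-j}\beta^j\He_{q-j}(s)\He_j(t),\qquad r^2+\beta^2=1 .
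\end{equation}
Applied in each coordinate to $\varphi=\sum c_\alpha\He_\alpha$, it gives
\[
\EX|\varphi|_b^2=\sum_\alpha c_\alpha^2\;\PP(1\le X_\alpha\le2),
\]
where $X_\alpha$ is a sum of independent binomial variables with parameters $(\alpha_i,\beta_i^2)$. If $\He_\alpha\notin\mathcal P_F$, then
\[
\PP(X_\alpha\le2)\le4\EX2^{-X_\alpha}=4\prod_i(1-\beta_i^2/2)^{\alpha_i}\le4N^{-75}.
\]
Therefore $\EX|u-p|_b^2\le N^{-70}+4N^{-75}\|u\|_{L^2}^2\le N^{-69}$. By Markov's inequality the third condition fails with probability at most $N^{-21}$. Finally, $N^{-19}-e^{-N}-N^{-21}\ge N^{-20}$.
\end{proof}

\subsection{A Dichotomy}

We call $F$ \emph{admissible} if none of the vectors $z_1-z_i$ is thin over $F$. A subspace that contains an admissible one is admissible.

\begin{lem}\label{lem:dich}
Let $F$ be admissible, and let $p$ and $b$ satisfy~\eqref{eq:good}. Let $E$ be spanned by orthonormal eigenvectors for the $\min\{m,n\}$ largest eigenvalues of $H_b(p)$. Then at least one of the following holds:
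\begin{enumerate}[(i)]
\item $\|B^{-1}L_b(p)-w\|\le N^{-12}$;
\item $F+E$ contains a vector that is thin over $F$.
\end{enumerate}
\end{lem}

\begin{proof}
We first replace $u$ by a convex function. Put $v_i:=x_1-x_i$ and $v_i':=z_1-z_i$. These vectors lie in $V^*$, and $\|v_i-v_i'\|\le2$. Let
\[
\mathcal I:=\{i:\|v_i\|\le N^4\},\qquad
\tilde u(a):=\inner aw+\max_{i\in\mathcal I}\inner a{-v_i}.
\]
Note that $1\in\mathcal I$ and $v_1=0$. By admissibility and~\eqref{eq:thin}, $\|Bv_i'\|\le4\eta\|Sv_i'\|$ for every $i$. If $i\notin\mathcal I$, then $\|Sv_i\|\ge N$, and so
\[
\|Bv_i\|\le4\eta\|Sv_i'\|+2\eta\le4\eta\|Sv_i\|+10\eta\le5\eta\|Sv_i\| .
\]
Let $v$ be any $v_i'$, or any $v_i$ with $i\notin\mathcal I$. By Lemma~\ref{lem:cone}(a), the Gaussian variable $\inner{b+B\xi}v$ has mean at least $\|Sv\|$, and its standard deviation is at most $5\eta\|Sv\|$. So it is negative with probability at most $e^{-1/(50\eta^2)}=N^{-2000}$. There are at most $2N$ such variables, and when none is negative, $u$ and $\tilde u$ agree at $b+B\xi$. Moreover, $|u(a)-\tilde u(a)|\le2N^4\|a\|$ and $\EX\|b+B\xi\|^4\le N^9$. The Cauchy--Schwarz inequality gives $|u-\tilde u|_b\le N^{-24}$. With $H:=H_b(\tilde u)$ and $\hat H:=H_b(p)$, we conclude that
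\begin{equation}\label{eq:close}
\|L_b(p)-L_b(\tilde u)\|\le2N^{-24},\qquad
\|\hat H-H\|_*\le2\sqrt{2n}\,N^{-24}\le N^{-22}.
\end{equation}

Let $J=J(\xi)$ be the first index in $\mathcal I$ that attains the maximum in $\tilde u(b+B\xi)$. Gaussian integration by parts gives
\[
L_b(\tilde u)=B(w-\EX v_J),\qquad H=-\EX[Bv_J\,\xi^\top].
\]
We have $H\succeq0$, since $H$ is the Hessian at $0$ of the convex function $s\mapsto\EX\tilde u(b+B(s+\xi))$. Put $t:=\tr H$. Since $\inner{b+B\xi}{-v_J}\ge0$, Lemma~\ref{lem:cone}(a) yields
\begin{equation}\label{eq:key}
\EX\|Sv_J\|\ \le\ \EX\inner b{v_J}\ \le\ -\EX\inner{\xi}{Bv_J}\ =\ t .
\end{equation}

Suppose that $t\le N^{-16}$. Then $\|\EX v_J\|\le N^3t\le N^{-13}$. By~\eqref{eq:close}, $\|B^{-1}L_b(p)-w\|\le N^{-13}+2N^{-20}$, so (i) holds.

Now suppose that $t>N^{-16}$. Put $T:=SB^{-1}$ and $K:=1/(16\eta)\ge1$. For any event $\Omega$ and unit vector $e$,
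\[
\EX[\inner\xi e\mathbf 1_\Omega]\le K\,\PP(\Omega)+\EX(\inner\xi e-K)_+\le K\,\PP(\Omega)+e^{-K^2/2},
\]
and $e^{-K^2/2}\le N^{-195}$. We apply this to each term of
$TH=-\sum_{i\in\mathcal I}Sv_i\,\EX[\xi\mathbf 1_{J=i}]^\top$. By~\eqref{eq:key} we obtain $\|TH\|_*\le Kt+N^{-190}$. Since $\|T\|\le N^4$, it follows from~\eqref{eq:close} that
\begin{equation}\label{eq:nuc}
\|TH\|_*\le2Kt,\qquad\|T\hat H\|_*\le2Kt .
\end{equation}

Next we show that $E$ carries half of the trace. Let $|T|:=(T^\top T)^{1/2}$, and let $Y$ be spanned by its eigenvectors with eigenvalue at most $1/(3\eta)$. Since $S=TB$ and $\|B\|\le\eta$, Lemma~\ref{lem:cone}(c) gives $\dim Y<m$. Since $P_{Y^\perp}\preceq3\eta|T|$ and $H\succeq0$,
\[
\tr(P_{Y^\perp}H)\le3\eta\tr(|T|H)\le3\eta\|TH\|_*\le\tfrac38t .
\]
So the $\min\{m,n\}$ largest eigenvalues of $H$ sum to at least $\frac58t$. By~\eqref{eq:close}, $\tr(\hat HP_E)\ge\frac58t-N^{-22}\ge t/2$.

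Let $e$ be a unit vector in $E$ that minimizes $\|Te\|$. The range of $\hat HP_E$ lies in $E$, so by~\eqref{eq:nuc},
\[
\|Te\|\cdot\frac t2\ \le\ \|Te\|\,\|\hat HP_E\|_*\ \le\ \|T\hat HP_E\|_*\ \le\ 2Kt .
\]
Thus $v:=B^{-1}e$ satisfies $\|Sv\|=\|Te\|\le4K=\|Bv\|/(4\eta)$, and it is thin over $F$ by~\eqref{eq:thin}. Finally, $v\in\eta^{-1}e+F\subseteq F+E$. Hence (ii) holds.
\end{proof}

\subsection{The Search}

An \emph{oracle for $u$} is a procedure that, given $F$ with $\dim F\le2m^2$, returns the Hermite coefficients of some $p\in\mathcal P_F$ with $\|p-\Pi_Fu\|_{L^2}\le N^{-35}$. A \emph{trial} consists of two steps.
\begin{enumerate}
\item Draw $m$ indices $i$ independently and uniformly from $\{1,\dots,k\}$. Let $F$ be the span of the corresponding vectors $z_1-z_i$.
\item Repeat $m$ times: obtain $p$ from the oracle, draw a new $b\sim N(0,I-B_F^2)$, record the vector $B_F^{-1}L_b(p)$, and replace $F$ by $F+E$, with $E$ as in Lemma~\ref{lem:dich}.
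\end{enumerate}
Throughout, $\dim F\le m+m^2\le2m^2$. The moments $L_b(p)$ and $H_b(p)$ are computed exactly from~\eqref{eq:add}. Apart from the oracle calls, a trial costs $MN^{O(1)}$ operations.

\begin{prop}\label{prop:trial}
With probability at least $N^{-21m}$, a trial records a vector within distance $N^{-12}$ of $w$.
\end{prop}

\begin{proof}
Start from $\{0\}$, and adjoin vectors $z_1-z_i$ that are thin over the current span for as long as there are any. By Lemma~\ref{lem:cone}(d) this stops after fewer than $m$ steps, at an admissible subspace. Hence Step~1 gives an admissible $F$ with probability at least $N^{-m}$.

In each round of Step~2, both $F$ and $p$ are fixed before $b$ is drawn. By Lemma~\ref{lem:local}, conditionally on Step~1, \eqref{eq:good} holds in all $m$ rounds with probability at least $N^{-20m}$. On these events Lemma~\ref{lem:dich} applies in every round. By Lemma~\ref{lem:cone}(d), alternative (ii) cannot hold in all $m$ rounds. So (i) holds in one of them.
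\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Take $N:=\max\{k,d,\lceil3/\varepsilon\rceil,N_0\}$, $x_i:=w_i$ and $z_i:=0$, so that $u=h$. We run $N^{21m+1}$ trials, and answer each oracle call by averaging $h\He_\alpha$ over new samples. Since
\[
\EX[h^2\He_\alpha^2]\le\EX[\|\xi\|^2\He_\alpha^2]=d+2|\alpha|\le3N^7,
\]
Markov's inequality shows that $\exp(C\ell^3)$ samples make all answers valid with probability at least $0.99$. As $z_i=0$, the trials do not depend on which index is called $1$. By Proposition~\ref{prop:trial}, with probability at least $0.98$, the list $\mathcal L$ of recorded vectors approximates within $N^{-12}$ every $w_i$ whose cone has measure at least $N^{-2}$. The other cones have total measure at most $1/N$.

Draw $\lceil N|\mathcal L|\log(100|\mathcal L|)\rceil$ more samples. Discard every $v\in\mathcal L$ for which one of them violates $\inner av\le h(a)+N^{-12}\|a\|$. The approximations above survive. With probability at least $0.99$, each survivor violates this inequality on a set of measure at most $1/(N|\mathcal L|)$. Let $\hat h$ be the maximum of the surviving linear functions. Then $|\hat h(a)-h(a)|\le N^{-12}\|a\|$ outside a set of measure $2/N$. Since $\PP(\|\xi\|>N)\le1/N$, the theorem follows.
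\end{proof}

\section{Uniform Estimates from the Templates}\label{sec:data}

We return to the setting of Theorem~\ref{thm:main}. Since $\ell=O(\log|G|)$, we may assume that $Q\ge M^9$, with $M\ge N^{100}$ as in~\eqref{eq:M}. We write $\EH\varphi:=\frac1D\sum_j\varphi(a_j)$, and
\[
\mathcal U:=\{h_x-h_z:\ d_G(x,z)\le1\},\qquad
\chi(t):=\max\{-N,\min\{t,N\}\},\qquad
\rho(t):=\tfrac12(t+N)_+^2 .
\]
Let $u\in\mathcal U$ and $\|v\|=1$. By~\eqref{eq:upper}, $|u(\xi)|$ and $|\inner\xi v|$ each exceed $N$ with probability at most $2Ne^{-N^2/2}$. Hence $\|u-\chi(u)\|_{L^2}\le e^{-N}$. For the same reason, inserting or removing $\chi$ changes $\EX[\rho(u)(\inner\xi v^2-1)]$ and $\EX\inner\xi v^2$ by at most $e^{-N}$.

Let $F\subseteq W\subseteq\R^d$ be subspaces with $\dim W\le N^3$ and $\dim F\le2m^2$. We form $\mathcal P_F$ in the space $W$, and view its elements as functions on $\R^d$ by composing with $P_W$. Let $\Phi(a)$ be the vector of its basis polynomials $\He_\alpha$ at $a$, and put
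\[
\Psi(a):=\Phi(a)\,\mathbf 1\{\|\Phi(a)\|\le M\}.
\]

\begin{lem}\label{lem:uniform}
With probability at least $1-e^{-D/Q}$, we have $|\EH\varphi-\EX\varphi|\le M^{-2}$ for all the functions
\[
\inner\cdot v^2,\quad\chi(\inner\cdot v)^2,\quad\chi(u)^2,\quad
\rho(\chi(u))\bigl(\chi(\inner\cdot v)^2-1\bigr),\quad
\chi(u)\Psi_\alpha,\quad\Psi_\alpha\Psi_{\alpha'} ,
\]
simultaneously for all unit vectors $v$, all $u\in\mathcal U$, all $\alpha,\alpha'$, and all $F$, $W$ and choices of coordinates.
\end{lem}

\begin{proof}
For the first family, the standard bound on the sample covariance~\cite[Thm.~4.6.1]{ver} gives a deviation $O(Q^{-1/2})$ with probability at least $1-\frac12e^{-D/Q}$.

We split the other functions into at most $M^3$ classes by fixing their type, $\dim W$, $\dim F$, $\alpha$ and $\alpha'$. Each class is bounded by $M^2$. It is parametrized by $x$, $z$, $v$ and a basis of $W$, that is, by at most $d(N^3+3)$ real numbers. The condition $\varphi(a)>t$ is a fixed Boolean combination of $O(N^2)$ polynomial inequalities of degree $O(N^7)$ in $a$, $t$ and these parameters. A family of sets defined by $s$ inequalities of degree $q$ with $r$ parameters has VC dimension at most $2r\log_2(8eqs)$~\cite{gj}. So the subgraphs in each class have VC dimension at most $dN^4$. By the entropy bound for such classes~\cite[Thms.~2.6.7 and~2.14.1]{vw} and the bounded differences inequality, the deviation over one class is at most
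\[
CM^2\sqrt{(dN^4+\lambda)/D}
\]
with probability at least $1-e^{-\lambda}$. We take $\lambda:=D/Q+\log(2M^3)$ and a union bound. Since $d\le D/Q$ and $Q\ge M^9$, the deviation is at most $M^{-2}$.
\end{proof}

\begin{prop}\label{prop:data}
On the event of Lemma~\ref{lem:uniform}, the following hold for all $x,z\in\R^d$.
\begin{enumerate}[(a)]
\item $N^{-5}d_G(x,z)\le\|f_A(x)-f_A(z)\|_D\le N\,d_G(x,z)$.
\end{enumerate}
Suppose moreover that $d_G(x,z)\le1$ and $\|y-f_A(x)\|_D\le N^{-80}$, and let $u:=h_x-h_z$. Then from $y$ and $z$ one can compute, in $MN^{O(1)}Dd^2$ operations each:
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item a $G$-invariant subspace $W\ni z$ with $\dim W\le N^3$ and $\dist(x,W)\le N^{-37}$;
\item for any $F\subseteq W$ with $\dim F\le2m^2$, a polynomial $p\in\mathcal P_F$ with $\|p-\Pi_Fu\|_{L^2}\le N^{-40}$.
\end{enumerate}
\end{prop}

Part (a) is a weak form of known bounds~\cite{mq}. We include its short proof.

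\begin{proof}
(a) By homogeneity we may assume that $d_G(x,z)=1$. Let $u:=h_x-h_z$. By~\eqref{eq:upper} and the first family in Lemma~\ref{lem:uniform}, $\EH u^2\le2N$. By Lemma~\ref{lem:two},
\[
\EH u^2\ge\EH\chi(u)^2\ge(N^{-4}-e^{-N})^2-M^{-2}\ge N^{-10}.
\]

For the other parts, put $r_j:=\chi(y_j-h_z(a_j))$. Since $\chi$ is $1$-Lipschitz, the vector $\zeta$ with entries $\zeta_j:=r_j-\chi(u(a_j))$ satisfies $\|\zeta\|_D\le N^{-80}$.

(b) Let
\[
\Gamma:=\EX[\rho(u(\xi))(\xi\xi^\top-I)],\qquad
\hat\Gamma:=\frac1D\sum_j\rho(r_j)(a_ja_j^\top-I).
\]
The function $u$ depends only on the projection of its argument onto the span of $[x]\cup[z]$. Hence $\Gamma$ vanishes on the orthogonal complement of this span, and $\operatorname{rank}\Gamma\le2N$.

Let $v$ be a unit vector orthogonal to $[z]$. On each line parallel to $v$, the function $h_z$ is constant, so $u$ is convex. Since $\rho$ is convex and nondecreasing, the distributional second derivative of $\rho(u)$ on this line is at least $\mathbf 1_{u>-N}(\partial_vu)^2$. Integrating by parts twice, we get
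\[
v^\top\Gamma v\ \ge\ \EX\bigl[\mathbf 1_{u>-N}\inner v{\nabla h_x}^2\bigr].
\]
The event $\{u>-N\}$ is $G$-invariant and has probability at least $\frac12$. The map $\nabla h_x$ is equivariant and takes values in $[x]$ almost everywhere. So, conditionally on this event, $\nabla h_x(\xi)$ is uniform on $[x]$. Thus
\begin{equation}\label{eq:pca}
v^\top\Gamma v\ \ge\ \frac{\inner vx^2}{2N}\qquad\text{for all }v\perp[z].
\end{equation}

Next we show that $\|\hat\Gamma-\Gamma\|\le N^{-76}$. On $[-N,N]$, the function $\rho$ is $2N$-Lipschitz and bounded by $2N^2$. For any unit vector $v$ we pass from $v^\top\hat\Gamma v$ to $v^\top\Gamma v$ in four steps. Replacing $\inner{a_j}v$ by $\chi(\inner{a_j}v)$ costs at most
\[
2N^2\,\EH\bigl[\inner\cdot v^2-\chi(\inner\cdot v)^2\bigr]\le2N^2(2M^{-2}+e^{-N}).
\]
Replacing $r_j$ by $\chi(u(a_j))$ then costs at most $2N^3\|\zeta\|_D\le2N^{-77}$. Replacing $\EH$ by $\EX$ costs at most $M^{-2}$, and removing $\chi$ at most $e^{-N}$. The sum is below $N^{-76}$.

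Let $W$ be spanned by $[z]$ and by the orbits of orthonormal eigenvectors for the $\min\{2N,d\}$ largest eigenvalues of $\hat\Gamma$. Then $\dim W\le N+2N^2\le N^3$. By Weyl's inequality, the remaining eigenvalues of $\hat\Gamma$ are at most $N^{-76}$. For $v:=x-P_Wx$, this and~\eqref{eq:pca} give
\[
\frac{\|v\|^4}{2N}\le v^\top\Gamma v\le2N^{-76}\|v\|^2 .
\]
Hence $\|v\|\le N^{-37}$.

(c) Let $p$ have the coefficient vector $\frac1D\sum_jr_j\Psi(a_j)$. The coefficient vector of $\Pi_Fu$ is $\EX[u\Phi]$. Their difference is
\[
\frac1D\sum_j\zeta_j\Psi(a_j)\ +\ (\EH-\EX)[\chi(u)\Psi]\ +\
\EX\bigl[(\chi(u)\mathbf 1_{\|\Phi\|\le M}-u)\,\Phi\bigr].
\]
Since $\EX\Psi\Psi^\top\preceq\EX\Phi\Phi^\top=I$, we have $\|\EH\Psi\Psi^\top\|\le1+M^{-1}$. So the first term has norm at most $2\|\zeta\|_D$. The second has norm at most $M^{-3/2}$. Markov's inequality gives $\PP(\|\Phi\|>M)\le1/M$, so by Bessel's inequality the third has norm at most $e^{-N}+NM^{-1/2}$. The sum is below $N^{-40}$.
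\end{proof}

\section{Proof of the Inversion Theorem}\label{sec:proof}

We work on the event of Lemma~\ref{lem:uniform}, which does not depend on $x$ or $y$. Put $\nu:=\|y-f_A(x)\|_D$. To \emph{select} from a finite set of points means to take a point $z'$ of the set that minimizes $\|y-f_A(z')\|_D$. By Proposition~\ref{prop:data}(a), for every point $z^*$ of the set,
\begin{equation}\label{eq:select}
d_G(x,z')\le N^5\bigl(\nu+\|y-f_A(z^*)\|_D\bigr)\le2N^5\nu+N^6d_G(x,z^*).
\end{equation}

\subsection{Halving the Error}

\begin{prop}\label{prop:half}
There is a procedure that takes $y$, a point $z$, a number $s>0$ and $\delta'\in(0,\frac12)$, and returns a point $z'$ after $\exp(C\ell^3)Dd^2\log(1/\delta')$ operations. If $d_G(x,z)\le s$ and $\nu\le N^{-80}s$, then $d_G(x,z')\le s/2$ with probability at least $1-\delta'$.
\end{prop}

\begin{proof}
By homogeneity we may assume that $s=1$. We compute the subspace $W$ of Proposition~\ref{prop:data}(b). Put $\bar x:=P_Wx$. Since $W$ is invariant and contains $z$, we have $d_G(\bar x,z)\le1$. Lemma~\ref{lem:two}, applied in $W$, gives $x'\in[\bar x]$ with $\|x'-z\|\le N^5$ and a common cone of measure at least $N^{-2}$. Therefore the vectors
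\[
x_g:=N^{-5}gx',\qquad z_g:=N^{-5}gz\qquad(g\in G)
\]
satisfy the assumptions of Section~\ref{sec:piece} in $W$, with the identity as the index $1$. The function considered there is $N^{-5}(h_{\bar x}-h_z)$, and $w=N^{-5}(x'-z)$. By~\eqref{eq:upper}, $\|h_x-h_{\bar x}\|_{L^2}\le N^{-36}$. Hence the polynomials of Proposition~\ref{prop:data}(c), multiplied by $N^{-5}$, provide an oracle for this function.

We run $\lceil N^{21m}\log(1/\delta')\rceil$ independent trials, and select $z'$ from the points $z+N^5\hat w$, where $\hat w$ ranges over the recorded vectors. By Proposition~\ref{prop:trial}, with probability at least $1-\delta'$ one of these points $z^*$ satisfies $\|z^*-x'\|\le N^{-7}$. Then $d_G(x,z^*)\le2N^{-7}$, and~\eqref{eq:select} gives
\[
d_G(x,z')\le2N^{-75}+2N^{-1}\le\tfrac12 .
\]
An evaluation of $f_A$ costs $O(NDd)$ operations, and $N^{21m}=\exp(O(\ell^2))$. The running time follows from~\eqref{eq:M} and Proposition~\ref{prop:data}. The procedure is defined, and has this running time, whether or not the hypotheses on $s$ hold.
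\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $y=0$ we return $0$, and~\eqref{eq:main} follows from Proposition~\ref{prop:data}(a). Otherwise put
\[
z^{(0)}:=0,\qquad s_t:=2^{1-t}N^5\|y\|_D,\qquad t_*:=\lceil\log_2(2N^{12}/\varepsilon)\rceil .
\]
For $0\le t<t_*$, we obtain $z^{(t+1)}$ from $z^{(t)}$ and $s_t$ by Proposition~\ref{prop:half}, with $\delta':=\delta/t_*$. Finally, we select $\hat x$ from $z^{(0)},\dots,z^{(t_*)}$.

We claim that, with probability at least $1-\delta$, some iterate satisfies
\begin{equation}\label{eq:some}
d_G(x,z^{(t)})\le N^{80}\nu+s_{t_*}.
\end{equation}
By Proposition~\ref{prop:data}(a), $\|x\|\le s_0/2+N^5\nu$. If $s_0<N^{80}\nu$, this gives~\eqref{eq:some} for $t=0$. Otherwise it gives $\|x\|\le s_0$. By induction and a union bound, $d_G(x,z^{(t)})\le s_t$ then holds up to and including the first $t$ such that $t=t_*$ or $s_t<N^{80}\nu$. This $t$ satisfies~\eqref{eq:some}.

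Since $\|y\|_D\le N\|x\|+\nu$, we have $N^6s_{t_*}\le\varepsilon\|x\|+\nu$. Now~\eqref{eq:select} and~\eqref{eq:some} yield
\[
d_G(\hat x,x)\le N^{87}\nu+\varepsilon\|x\| .
\]
The number of operations is at most $\exp(C\ell^3)Dd^2\,t_*\log(t_*/\delta)$. As $N\le|G|^{O(1)}$, both bounds take the stated form once the constant in the theorem is large enough.
\end{proof}

\begin{rems}\leavevmode
\begin{enumerate}[(i)]
\item The number of templates is optimal in its dependence on $d$, since $f_A$ is not injective on orbits when $D<d$.
\item A power of $|G|$ is necessary in~\eqref{eq:main}, whatever the running time. For the dihedral group of order $2k$, the lower Lipschitz constant of $f_A$ in the norm $\|\cdot\|_D$ tends to $(1-\frac k\pi\sin\frac\pi k)^{1/2}=\Theta(1/k)$ as $D\to\infty$~\cite[Thms.~2.2, 2.4 and~2.5]{ts}. Our exponent is far from this bound, and the constants make the algorithm impractical as it stands.
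\item We do not know whether $Q$ can be replaced by a polynomial in $|G|$. For very large groups, such as $S_n$ permuting $n$ points in the plane, Theorem~\ref{thm:main} does not improve on exhaustive search.
\end{enumerate}
\end{rems}

\end{document}
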